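# Wider convergence conditions for the accelerated modulus-based splitting method for nonlinear complementarity problems, with sharp worst-case ranges for its SOR version

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the accelerated modulus-based matrix splitting method for complementarity problems with a matrix $A$ and a separable, nondecreasing, Lipschitz nonlinearity. The main theorem of Chen, Lin and Dong (*AIMS Math.*, **10** (2025), 22980–22994) fails on a $2\times2$ example. We replace it by a criterion for arbitrary splittings that contains every case their argument establishes. We then determine three worst-case parameter ranges exactly. Let the parameter matrix be $\theta\,\mathrm{diag}(A)$, let the slopes of the nonlinearity be at most $\psi a_{ii}$, let $\alpha$ be the relaxation parameter, and put $\delta=\theta+1/\alpha-1-\psi$. The SOR version converges for all $H_+$-matrices whose absolute Jacobi matrix has spectral radius at most $\rho<1$ if and only if $\delta>\rho$. When $\alpha\le2/(1+\psi)$, it converges for all symmetric $H_+$-matrices if and only if $\delta>0$. The AOR version converges for all symmetric positive definite matrices if and only if it is the SOR version, $\delta>0$ and $\theta\le1/\alpha$. Convergence is global and linear, and necessity is proved by constructing cycles.

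**Keywords:** nonlinear complementarity problem; modulus-based method; $H_+$-matrix; positive definite matrix; convergence domain

**Mathematics Subject Classification:** 65F10, 90C33

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $\phi:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem (NCP) treated here asks for $z\in\mathbb R^n$ with
$$z\ge0,\qquad F(z):=Az+\phi(z)\ge0,\qquad z^TF(z)=0 .$$
Discretized obstacle problems are typical examples. A constant $\phi$ gives the linear complementarity problem (LCP) [2].

Modulus-based matrix splitting methods were introduced for the LCP by Bai [3] and carried over to the NCP in [4]. Zheng and Yin [5, 6] added a second splitting so that new components can be used at once. The resulting accelerated (AMMS) method was extended to the NCP by Li and Yin [7] and by Huang and Ma [8]. See [9] for a recent survey of the linear case.

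For $H_+$-matrices, Huang and Ma assumed two $H$-compatible splittings. Chen, Lin and Dong [1] stated a theorem for two ordered $H$-splittings and allowed smaller parameter matrices $\Omega$. For positive definite matrices, the results known to us [5, 7, 8, 10] are sufficient conditions on norms of matrices built from the splittings. Mezzadri [11] showed that particular choices of $\Omega$ reproduce projected splitting methods, whose convergence for symmetric LCPs is classical [12–14]. We know of no earlier necessary and sufficient conditions for the AMMS method in which $\Omega$ varies.

We assume that $\phi$ is separable, nondecreasing and Lipschitz, and make three contributions:

- We give a counterexample to [1, Theorem 3.9] and prove a criterion that contains all the cases its proof establishes. The criterion needs neither $H$-splittings nor an ordering between them (Theorem 3.5).
- For symmetric matrices we go beyond comparison-matrix estimates, under the restrictions on the splittings and parameters given in Theorems 3.6 and 3.10.
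- For $\Omega=\theta\,\mathrm{diag}(A)$ we obtain the three exact parameter ranges listed in the abstract (Theorem 3.11).

For example, consider the Gauss–Seidel version for the LCP. It converges on all symmetric $H_+$-matrices for every $\theta>0$, whereas [1] needs $\theta$ to exceed the spectral radius of the absolute Jacobi matrix. It converges on all symmetric positive definite matrices exactly when $0<\theta\le1$.

The proofs use some earlier ideas. Column dominance of two matrices acting on complementary vectors was used for horizontal LCPs in [15]. Energy descent and error bounds come from [12–14]. The proof of Theorem 3.10 combines quadratic inequalities for monotone functions in the manner of [16, 17].

Section 2 collects preliminaries, Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

Write $A=D_A-B_A=D_A-L_A-U_A$, where $D_A$ is diagonal and $L_A$, $U_A$ are strictly lower and strictly upper triangular. Inequalities, moduli, maxima and minima are taken entrywise. We put $x_\pm=\max\{\pm x,0\}$, $e=(1,\dots,1)^T$ and $\langle A\rangle=|D_A|-|B_A|$. The norm $\|\cdot\|$ is Euclidean, and $\rho_A$ is the spectral radius of $D_A^{-1}|B_A|$. We use the following terms:

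- A $Z$-matrix has nonpositive off-diagonal entries. It is a nonsingular $M$-matrix if it has a nonnegative inverse.
- $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix.
- $A$ is positive definite if $x^TAx>0$ for all $x\ne0$, and SPD if it is also symmetric.
- $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix, and is $H$-compatible if $\langle M\rangle-|N|=\langle A\rangle$.

**Lemma 2.1.** [2, 18]

1. *A $Z$-matrix $K$ is a nonsingular $M$-matrix if and only if $K\xi>0$ for some $\xi>0$, and if and only if $v^TK>0$ for some $v>0$.*
2. *If $A$ has positive diagonal, then $sD_A-|B_A|$ is a nonsingular $M$-matrix if and only if $s>\rho_A$.*
3. *A symmetric $H_+$-matrix is SPD.*
4. *An LCP with a positive definite matrix has exactly one solution.*

**Lemma 2.2.** *For $x,\tilde x\in\mathbb R^n$, put $u=x_+-\tilde x_+$ and $w=\tilde x_--x_-$. Then $x-\tilde x=u+w$ and $0\le u_i(\tilde x_-)_i\le u_iw_i$ for all $i$. In particular, $|D_1u+D_2w|=D_1|u|+D_2|w|$ for all nonnegative diagonal matrices $D_1,D_2$.*

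*Proof.* In each component, $u\tilde x_-=x_+\tilde x_-$ and $uw=x_+\tilde x_-+\tilde x_+x_-$. ∎

**Lemma 2.3.** *Let $a_k,b_k\ge0$ for $k\ge1$.*

1. *If $a_{k+1}\le\mu a_k+b_k$ with $0\le\mu<1$, then $(1-\mu)(\sum a_k^2)^{1/2}\le a_1+(\sum b_k^2)^{1/2}$.*
2. *If $c>1$ and $\sum_{j\ge k}a_j^2\le ca_k^2$ for all $k$, then $a_k^2\le c(1-1/c)^{k-1}a_1^2$.*

*Proof.* For the first claim, apply the triangle inequality to finite sections of the sequences. In the second, the tails $s_k=\sum_{j\ge k}a_j^2$ satisfy $s_{k+1}=s_k-a_k^2\le(1-1/c)s_k$. ∎

## 3. New results

We first recall the method. Let $A=M_1-N_1=M_2-N_2$, let $\Omega$ be a positive diagonal matrix, and let $\sigma>0$.

**Method 3.4.** [8] *Choose $x^{(1)}\in\mathbb R^n$. For $k\ge1$, set $z^{(k)}=(|x^{(k)}|+x^{(k)})/\sigma$ and determine $x^{(k+1)}$ from*
$$(\Omega+M_1)x^{(k+1)}=N_1x^{(k)}+(\Omega-M_2)|x^{(k)}|+N_2|x^{(k+1)}|-\sigma\phi(z^{(k)}).\tag{3.1}$$

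The AMAOR method is the case
$$M_1=\tfrac1\alpha(D_A-\beta L_A),\qquad M_2=D_A-U_A,\qquad \alpha>0,\ \beta\in\mathbb R.\tag{3.2}$$
It is called AMSOR if $\beta=\alpha$, and AMGS if $\beta=\alpha=1$. When $A$ has positive diagonal, each step is a forward substitution.

Throughout, $\phi(z)=(\phi_1(z_1),\dots,\phi_n(z_n))^T$ and
$$0\le\phi_i(s)-\phi_i(\tilde s)\le\psi_i(s-\tilde s)\quad(s\ge\tilde s\ge0),\qquad\Psi=\mathrm{diag}(\psi_1,\dots,\psi_n).\tag{3.3}$$
This is the assumption of [1] without differentiability.

Replacing $x$ by $2x/\sigma$, we take $\sigma=2$ from now on, so that $z=x_+$. Write $y=x_-$, mark the next iterate by a prime, and put
$$C=M_1+N_2,\qquad P=\Omega+M_1-N_2,\qquad Q=\Omega+C .$$
Substituting $x=z-y$ and $|x|=z+y$ turns (3.1) into
$$P(z'-z)+2F(z)=(\Omega+C)y'+(\Omega-C)y.\tag{3.4}$$
Thus the fixed points are exactly the vectors $x^*=z^*-y^*$, where $z^*$ solves the NCP and $\Omega y^*=F(z^*)$. For two steps $x\mapsto x'$ and $\tilde x\mapsto\tilde x'$, the differences $u=z-\tilde z$ and $w=\tilde y-y$ satisfy
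$$Pu'+Qw'=(P-2A)u+(C-\Omega)w-2\big(\phi(z)-\phi(\tilde z)\big).\tag{3.5}$$
Except in the proof of Theorem 3.5, we take $\tilde x=x^*$.

We say that the method *converges linearly* if every step is uniquely solvable, the NCP has a unique solution, and there are $c>0$ and $\mu\in(0,1)$ such that $\|x^{(k)}-x^*\|\le c\mu^k\|x^{(1)}-x^*\|$ for all $x^{(1)}$ and $k$. Below, $c$ denotes constants that do not depend on $x^{(1)}$ or $k$. Any iterate can serve as a starting vector, so by Lemma 2.3(2) the required estimate follows from
$$\sum_{k\ge1}\|x^{(k)}-x^*\|^2\le c\,\|x^{(1)}-x^*\|^2\quad\text{for all }x^{(1)}.\tag{3.6}$$

The first theorem concerns arbitrary matrices and splittings.

**Theorem 3.5.** *Assume (3.3). Put $R=\max\{|P-2A|,\,|P-2A-2\Psi|\}$ and*
$$T_1=D_P-|B_P|-R,\qquad T_2=D_Q-|B_Q|-|C-\Omega| .$$
*If $v^TT_1>0$ and $v^TT_2>0$ for some vector $v>0$, then Method 3.4 converges linearly.*

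*Proof.* The hypothesis gives $v^T|B_P|<v^TD_P$ and $v^T|B_Q|<v^TD_Q$. In particular, $P$ and $Q$ have positive diagonals. A step requires solving $Px_+-Qx_-=b$ for a given $b$. The bijective substitution $s=D_Px_+-D_Qx_-$ turns this equation into
$$s=b+B_PD_P^{-1}s_+-B_QD_Q^{-1}s_- .$$
By Lemma 2.2, the right side is a contraction in the norm $v^T|s|$. Hence each step is uniquely solvable.

Now define
$$\operatorname{dist}(x,\tilde x)=v^T(D_P-|B_P|)|u|+v^T(D_Q-|B_Q|)|w| .$$
This is a metric, and it is bounded above and below by positive multiples of $\|x-\tilde x\|$. By (3.3), $\phi(z)-\phi(\tilde z)=\tilde\Psi u$ for a diagonal matrix $0\le\tilde\Psi\le\Psi$, and $|P-2A-2\tilde\Psi|\le R$. Lemma 2.2 and (3.5) give
$$\operatorname{dist}(x',\tilde x')\le v^T|Pu'+Qw'|\le v^TR|u|+v^T|C-\Omega||w|\le\mu\operatorname{dist}(x,\tilde x),$$
where a fixed $\mu<1$ exists by the hypothesis. Banach's fixed point theorem finishes the proof. ∎

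The second theorem needs no diagonal dominance.

**Theorem 3.6.** *Assume (3.3), and let $A$ be SPD. Suppose that $C=M_1+N_2$ is diagonal, $\Omega\le C$, and $\Omega+M_1-M_2-\Psi$ is positive definite. Then Method 3.4 converges linearly.*

*Proof.* The matrix $P=A+\Omega+M_1-M_2$ is positive definite, and $Q$ is positive diagonal. So (3.4) is an LCP for the complementary pair $(z',Qy')$, and it has a unique solution. The NCP is the optimality condition on $\mathbb R^n_+$ for the strongly convex function
$$E(z)=\tfrac12z^TAz+\sum_i\int_0^{z_i}\phi_i(s)\,ds ,$$
so it has a unique solution $z^*$.

Put $d=z'-z$. Then $d_iy_i'=-z_iy_i'\le0$ and $d_iy_i=z_i'y_i\ge0$. Since $\Omega\le C$, multiplying (3.4) by $d^T$ gives $d^TPd+2d^TF(z)\le0$. Therefore
$$2E(z')-2E(z)\le2d^TF(z)+d^T(A+\Psi)d\le-d^T(\Omega+M_1-M_2-\Psi)d .$$
By Lemma 2.2 we also have
$$0\le E(z)-E(z^*)\le u^T\Omega y^*+\tfrac12u^T(A+\Psi)u\le c\|x-x^*\|^2 .$$
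With $\varepsilon=\|x^{(1)}-x^*\|$, summation yields $\sum_k\|d^{(k)}\|^2\le c\varepsilon^2$.

Subtracting two consecutive instances of (3.4) gives
$$\|y^{(k+2)}-y^{(k+1)}\|\le\mu\|y^{(k+1)}-y^{(k)}\|+c\big(\|d^{(k)}\|+\|d^{(k+1)}\|\big),$$
where $\mu=\|(C+\Omega)^{-1}(C-\Omega)\|<1$. Equation (3.4) can also be written as
$$2\big(F(z)-F(z^*)+\Omega w\big)=Q(y'-y)-Pd.\tag{3.7}$$
For $k=1$ this shows $\|y^{(2)}-y^{(1)}\|\le c\varepsilon$. Lemma 2.3(1) now gives $\sum_k\|x^{(k+1)}-x^{(k)}\|^2\le c\varepsilon^2$.

Finally, multiply (3.7) by $u^T$. Since $u^T\Omega w\ge0$ and $u^T(F(z)-F(z^*))\ge u^TAu$, we obtain $\|u\|\le c\|x'-x\|$. Then (3.7) gives $\|w\|\le c\|x'-x\|$. This proves (3.6). ∎

**Remark 3.7.** Let $D_1,D_2$ be positive diagonal matrices. Substituting $x=D_2\hat x$ and multiplying (3.1) by $D_1$ gives the same method for $D_1AD_2$ and $D_1\phi(D_2\,\cdot)$, with $M_j,N_j,\Omega,\Psi$ scaled like $A$. This preserves (3.2) and the relations $\Omega=\theta D_A$ and $\Psi\le\psi D_A$. Hence the convergence results for symmetric matrices can be applied after such a scaling.

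For comparison, we restate the main theorem of [1]. Put $K_j=\langle M_j\rangle-|N_j|$.

**Assertion 3.8.** [1, Theorem 3.9] *Let $A$ be an $H_+$-matrix, let $\phi$ be differentiable and satisfy (3.3), and let both splittings be $H$-splittings with $\langle M_1\rangle\ge\langle M_2\rangle$. Then $z^{(k)}\to z^*$ from every starting vector if either*

*(a) $\Omega\ge D_{M_2}+\Psi$, or*

*(b) $\tfrac12(|M_2|+|N_2|-K_1+2\Psi)\xi<\Omega\xi\le D_{M_2}\xi$, where $\xi>0$ and $K_2\xi>0$.*

An $H$-splitting of an $H_+$-matrix has $|m_{ii}|>|m_{ii}-a_{ii}|$, and hence $m_{ii}>0$. So both $D_P-|B_P|$ and $D_Q-|B_Q|$ are at least $\Omega+\langle M_1\rangle-|N_2|$. Moreover,
$$P-2A-2\tilde\Psi=(N_1-\tilde\Psi)+(\Omega-M_2-\tilde\Psi),\qquad C-\Omega=N_1-(\Omega-M_2).$$
Applying the triangle inequality with $\tilde\Psi\in\{0,\Psi\}$ leads to the following comparisons.

- Under (b), both $T_j$ are at least $2\Omega+K_1-|M_2|-|N_2|-2\Psi$. This $Z$-matrix maps $\xi$ to a positive vector. By Lemma 2.1, Theorem 3.5 covers case (b), and the ordering is not needed.
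- Under (a), both $T_j$ are at least $K_1+K_2$. So Theorem 3.5 applies whenever $K_1+K_2$ is a nonsingular $M$-matrix. The proof in [1] uses the inequality $(K_1+K_2)\xi>0$, which does not follow from its hypotheses. Section 4.1 shows that case (a) is false as stated.
- If (3.3) is replaced by $|\phi(z)-\phi(\tilde z)|\le G|z-\tilde z|$ with $G\ge0$, the proof of Theorem 3.5 works with $R=|P-2A|+2G$. For $H$-compatible splittings and $\Omega\ge D_{M_2}$ we get $T_j\ge2(\langle A\rangle-G)$. This recovers the theorem of [8] quoted in [1, Lemma 3.11], which assumes that $\langle A\rangle-G$ is a nonsingular $M$-matrix.
- Theorem 3.6 covers matrices outside the class $H_+$. For the LCP, its boundary case $\Omega=C$ is the classical projected splitting method [2, 11, 14].

We turn to the AMAOR method. For $\theta>0$ and $\psi\ge0$, put
$$\gamma=\frac1\alpha,\qquad t=\frac\beta\alpha,\qquad\delta=\theta+\gamma-1-\psi,\qquad\omega=\frac2{\theta+\gamma},\qquad\kappa=\frac{\theta-\gamma}{\theta+\gamma}.$$
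For (3.2) we have $P=\Omega+\gamma D_A-(1+t)L_A$ and $C=\gamma D_A+(1-t)L_A$. Consequently,
$$\begin{aligned}\tfrac12T_1&=\min\{D_A,\ \Omega+(\gamma-1)D_A-\Psi\}-\max\{1,|t|\}|L_A|-|U_A|,\\ \tfrac12T_2&=\min\{\Omega,\ \gamma D_A\}-|1-t||L_A| .\end{aligned}$$
For every $s>\rho_A$, Lemma 2.1 provides $v>0$ with $v^T|B_A|<s\,v^TD_A$. Taking $s$ close to $\rho_A$ in Theorem 3.5 proves the following.

**Corollary 3.9.** *Let $A$ be an $H_+$-matrix, let $\Omega\ge\theta D_A$, and assume (3.3) with $\Psi\le\psi D_A$. The AMAOR method converges linearly if*
$$\max\{1,|t|\}\,\rho_A<\min\{1,\delta\}\qquad\text{and}\qquad|1-t|\,\rho_A<\min\{\theta,\gamma\}.$$
*In particular, the AMSOR method converges linearly if $\delta>\rho_A$.*

For symmetric matrices, the next theorem removes $\rho_A$ from this condition. When $D_A=I$ and $\Omega=\theta I$, the AMSOR step (3.4) reads
$$x'=z+\kappa y-\omega\big(z+\phi(z)-L_Az'-U_Az\big).\tag{3.8}$$

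**Theorem 3.10.** *Let $A$ be a symmetric $H_+$-matrix, let $\Omega=\theta D_A$, and assume (3.3) with $\Psi\le\psi D_A$. If $0<\alpha\le2/(1+\psi)$ and $\delta>0$, then the AMSOR method converges linearly.*

*Proof.* By Remark 3.7 we may assume $D_A=I$. Write $L=L_A$ and $B_A=L+L^T=(b_{ij})$. Since $A$ is SPD, the solution $z^*$ exists and is unique. We have $C=\gamma I$, and the symmetric part of $\Omega+M_1-M_2-\Psi$ is the diagonal matrix $(\theta+\gamma-1)I-\Psi\ge\delta I$. So Theorem 3.6 applies if $\theta\le\gamma$.

Suppose that $\theta>\gamma$. Then $0<\kappa<1$, and the bound on $\alpha$ gives $\omega(1+\psi)\le2\omega\gamma=2(1-\kappa)$. Define
$$g=\omega\big(u+\phi(z^*+u)-\phi(z^*)\big),\qquad f=(1-\kappa^2)u-\kappa g,\qquad\Gamma=\sum_i\int_0^{u_i}g_i(s)\,ds .$$
As a function of $u_i$, the component $g_i$ vanishes at $0$ and has difference quotients in $[\omega,2(1-\kappa)]$. Hence $f_i$ vanishes at $0$ and has difference quotients in $[(1-\kappa)^2,1]$.

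Put $d=u'-u$ and $p=w'+\kappa w$. Subtracting the fixed point equation from (3.8) gives
$$h:=\omega(Lu'+L^Tu)=d+g+p.\tag{3.9}$$
We estimate the quantity
$$J=\kappa\big(\|h\|^2-\|g\|^2\big)+2(1-\kappa)h^Td$$
from both sides. The symbol $\Delta$ denotes the change of a quantity in one step.

*Lower bound.* Substituting $h=d+g+p$ yields
$$J=(2-\kappa)\|d\|^2+2g^Td+\kappa\|p\|^2+2d^Tp+2\kappa g^Tp .$$
The slope bound on $g$ gives $\Delta\Gamma\le g^Td+(1-\kappa)\|d\|^2$. Direct expansion also shows that
$$\kappa\|d\|^2+\kappa\|p\|^2+2d^Tp=\kappa\|d+w+\kappa w'\|^2+\kappa(1-\kappa^2)\Delta\|w\|^2+2(1-\kappa^2)d^Tw' .$$
Drop the square and use $(1-\kappa^2)d+\kappa g=\Delta f+\kappa g'$. This gives
$$J\ge2\Delta\Gamma+\kappa(1-\kappa^2)\Delta\|w\|^2+2w'^T\Delta f+2\kappa g'^Tw'+2\kappa^2g^Tw .$$
The last two terms are nonnegative by Lemma 2.2, because $g_i$ has the sign of $u_i$. If $y_i'>0$, then $z_i'=0\le z_i$, so $\Delta f_i\le0$. Thus $w'^T\Delta f=(y^*-y')^T\Delta f\ge y^{*T}\Delta f$, and
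$$J\ge\Delta\big[\,2\Gamma+\kappa(1-\kappa^2)\|w\|^2+2y^{*T}f\,\big].\tag{3.10}$$

*Upper bound.* The definition of $h$ gives $h^Td=\omega\Delta(u^TLu)$. By Lemma 2.1, there are $r<1$ and $\xi>0$ with $|B_A|\xi\le r\xi$. Put
$$\lambda_j=\sum_{i>j}|b_{ij}|\frac{\xi_i}{\xi_j},\qquad\nu_j=\sum_{i<j}|b_{ij}|\frac{\xi_i}{\xi_j}.$$
Symmetry gives $\lambda_j+\nu_j\le r$. By the Cauchy–Schwarz inequality,
$$h_i^2\le\omega^2\xi_i\Big(\sum_{j<i}\frac{|b_{ij}|}{\xi_j}(u_j')^2+\sum_{j>i}\frac{|b_{ij}|}{\xi_j}u_j^2\Big).$$
Hence $\|h\|^2\le\omega^2\sum_j\big(\lambda_j(u_j')^2+\nu_ju_j^2\big)$. Since $\|g\|\ge\omega\|u\|$, we obtain
$$J\le\Delta\Big[\kappa\omega^2\sum_j\lambda_ju_j^2+2(1-\kappa)\omega\,u^TLu\Big]-\kappa\omega^2(1-r)\|u\|^2.\tag{3.11}$$

*Lyapunov function.* Let $V$ be the bracket in (3.10) minus the bracket in (3.11). Then
$$\Delta V\le-\kappa\omega^2(1-r)\|u\|^2 .$$
If $y_i^*>0$, then $u_i\ge0$ and $0\le f_i\le u_i$. Lemma 2.2 therefore gives $0\le y^{*T}f\le u^Tw$, and so $V\le c\|x-x^*\|^2$.

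To see that $V\ge0$, note that $2\Gamma\ge\omega\|u\|^2$ and
$$2(1-\kappa)|u^TLu|\le\sum_{i>j}|b_{ij}|\Big(\frac{\xi_j}{\xi_i}u_i^2+(1-\kappa)^2\frac{\xi_i}{\xi_j}u_j^2\Big)=\sum_j\big(\nu_j+(1-\kappa)^2\lambda_j\big)u_j^2 .$$
As $(1-\kappa)^2+\kappa\omega\le1-\kappa^2$, the bracket in (3.11) is at most $\omega\|u\|^2$. Hence $V\ge0$.

Summation now gives $\sum_k\|u^{(k)}\|^2\le c\|x^{(1)}-x^*\|^2$. By (3.9), $\|w'\|\le\kappa\|w\|+c(\|u\|+\|u'\|)$. Lemma 2.3(1) then yields (3.6). ∎

We now show that these ranges are sharp. Fix $\theta,\alpha>0$, $\beta\in\mathbb R$ and $\psi\ge0$. We say that a method *converges on a class of matrices* if, with $\Omega=\theta D_A$, the sequence $z^{(k)}$ converges for every $A$ of any order in the class, every $\phi$ satisfying (3.3) with $\Psi=\psi D_A$, and every $x^{(1)}$.

**Theorem 3.11.** *Let $\delta=\theta+1/\alpha-1-\psi$.*

*(i) Let $0\le\rho<1$. The AMSOR method converges on the $H_+$-matrices with $\rho_A\le\rho$ if and only if $\delta>\rho$.*

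*(ii) Let $\alpha\le2/(1+\psi)$. The AMSOR method converges on the symmetric $H_+$-matrices if and only if $\delta>0$. For $\psi=0$ the bound on $\alpha$ is best possible: for every $\alpha>2$, convergence fails for some $\theta$ with $\delta>0$.*

*(iii) The AMAOR method converges on the SPD matrices if and only if*
$$\beta=\alpha\qquad\text{and}\qquad1+\psi-\frac1\alpha<\theta\le\frac1\alpha .$$

*In each part, convergence is linear when the condition holds. When it fails, some problem in the class has a nonconstant periodic sequence $z^{(k)}$.*

*Proof.* Sufficiency in (i) is Corollary 3.9, and in (ii) it is Theorem 3.10. In (iii) it follows from Theorem 3.6, since $C=\gamma D_A$ and $\Omega+M_1-M_2-\Psi$ has symmetric part $\delta D_A$.

For necessity we use problems with $D_A=I$ and $\phi(z)=\psi_0z+q$, where $\psi_0\in\{0,\psi\}$. Put $\delta_0=\theta+\gamma-1-\psi_0$. Suppose that vectors $u\ne0$ and $w$ have disjoint supports and satisfy $(P-A-\psi_0I)u+Cw=0$, that is,
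$$\delta_0u_i+\gamma w_i+\sum_{j<i}a_{ij}\big(tu_j+(t-1)w_j\big)-\sum_{j>i}a_{ij}u_j=0\qquad(1\le i\le n).\tag{3.12}$$
Choose $x_i^*>|u_i|$ on the support of $u$ and $x_i^*<-|w_i|$ elsewhere. Choose $q$ so that $F(z^*)=\Omega y^*$. By (3.5), the iteration interchanges $x^*+u+w$ and $x^*-u-w$, whose positive parts are $z^*\pm u$. So (3.12) produces a two-cycle.

*Case 1: $\delta\le0$.* Take $n=1$, $A=1$ and $\psi_0=\psi$. This problem belongs to all three classes, and $\beta$ plays no role. Put $a=\omega(1+\psi)-1\ge1$ and $\omega q=a\kappa-1$. Then (3.8) becomes
$$x'=-ax_++\kappa x_-+1-a\kappa ,$$
which interchanges $1-\kappa>0$ and $1-a\le0$.

*Case 2: $0<\delta\le\rho$ and $t=1$.* Take $n=2$, $a_{12}=\delta$, $a_{21}=-\delta$ and $\psi_0=\psi$. Then $\rho_A=\delta$, and $u=e$, $w=0$ solve (3.12).

This proves (i) and the equivalence in (ii). In the remaining cases $\delta>0$ and we take $\psi_0=0$, so $\delta_0>0$.

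*Case 3: $t<1$.* Let $A=(1-s)I+s\,ee^T$ with $0<s<1$. This matrix is SPD. Put $r=1+(1-t)s/\gamma$ and
$$u=(0,\dots,0,1)^T,\qquad w_i=sr^{i-1}/\gamma\quad(i<n),\qquad w_n=0 .$$
Then $(1-t)\sum_{j<i}w_j=r^{i-1}-1$, so (3.12) holds for $i<n$. For $i=n$ it reads $s(r^{n-1}-1)=\delta_0$. The left side vanishes at $s=0$ and exceeds $\delta_0$ at $s=1$ if $n$ is large. So a suitable $s$ exists.

*Case 4: $t>1$.* Identify $\mathbb C$ with the Euclidean plane, with inner product $a\cdot b=\operatorname{Re}(a\bar b)$. Choose an even integer $N>t+1$ and $r\in(0,1)$ with $1+r+\dots+r^{N-1}=t+1$. For an integer $m\ge1$, put
$$n=Nm,\qquad\zeta=\exp\frac{\ln r+\mathrm i\pi}m,\qquad p_j=\zeta^{j-1},\qquad d_j=p_{j+1}-p_j .$$
Then $d_j\cdot p_j=-\Lambda|d_j|^2$ with $\Lambda=\operatorname{Re}\frac1{1-\zeta}$. As $m\to\infty$, we have $\Lambda/m\to-\ln r/(\ln^2r+\pi^2)>0$.

Let $\mathcal U$ be the set of $j\le n$ for which $\lceil j/m\rceil$ is odd. Since $\zeta^m=-r$, telescoping gives $\sum_{j\in\mathcal U}d_j=-(t+1)p_1$. Let $b_j$ be the positive multiple of $d_j$ with
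$$|b_j|^2=\frac{\delta_0}{\Lambda(t+1)-1}\quad(j\in\mathcal U),\qquad|b_j|^2=\frac{\gamma}{\Lambda(t-1)}\quad(j\notin\mathcal U),$$
where $m$ is so large that both numbers lie in $(0,1)$. Set $a_{ii}=1$ and $a_{ij}=b_i\cdot b_j$ for $i\ne j$. Then $A$ is a Gram matrix plus a positive diagonal matrix, so it is SPD.

Define $u$ supported on $\mathcal U$, and $w$ supported on its complement, by $d_j=\big((t+1)u_j+(t-1)w_j\big)b_j$. Then $\sum_ju_jb_j=-p_1$, and therefore
$$\sum_{j<i}\big(tu_j+(t-1)w_j\big)b_j-\sum_{j>i}u_jb_j=p_i+u_ib_i .$$
Since $b_i\cdot p_i=-\Lambda\,b_i\cdot d_i$, the left side of (3.12) equals
$$\big[\delta_0-(\Lambda(t+1)-1)|b_i|^2\big]u_i+\big[\gamma-\Lambda(t-1)|b_i|^2\big]w_i=0 .$$

*Case 5: $t=1$ and $\theta>\gamma$.* Here $0<\kappa<1$ and $0<\omega<2$, and we construct a three-cycle. Put
$$Y=\frac{2-\omega}\kappa,\qquad\eta=1+\frac{Y-1}\omega.\tag{3.13}$$
Both numbers are positive, because $Y>2-\omega$. Let $n=3m+1$ and $\varphi=2\pi(m+1)/n$. For $l=0,1,2$, let $S_l$ be the sum of $\cos j\varphi$ over $1\le j\le n-1$ with $j\equiv l\pmod3$.

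The substitution $j\mapsto n-j$ gives $S_0=S_1$. The identity $(1+2\cos\varphi)\cos j\varphi=\cos(j-1)\varphi+\cos j\varphi+\cos(j+1)\varphi$ gives
$$(1+2\cos\varphi)S_2=S_0+S_1+S_2=-1 .$$
As $m\to\infty$, $\varphi$ decreases to $2\pi/3$, so $S_2-S_0=(3S_2+1)/2\to+\infty$. Fix $m$ with $s:=\eta/(S_2-S_0)\in(0,1)$, and let
$$A=(1-s)I+s\big[\cos(i-j)\varphi\big]_{i,j=1}^n,\qquad q=q_0e,\qquad\omega(sS_0+q_0)=1-\omega .$$
The cosine matrix is a Gram matrix, so $A$ is SPD with unit diagonal.

Let $X(\tau)=1,0,-Y$ for $\tau\equiv0,1,2\pmod 3$, respectively, and set $x_i^{(k)}=X(i+kn)$. With $\tau=i+(k+1)n$, we have $x_i^{(k+1)}=X(\tau)$, $x_i^{(k)}=X(\tau-1)$ and
$$\sum_{j<i}a_{ij}z_j^{(k+1)}+\sum_{j>i}a_{ij}z_j^{(k)}=s\sum_{l=1}^{n-1}X(\tau-l)_+\cos l\varphi=sS_{\tau\bmod3}.$$
So (3.8) amounts to the three equations
$$1=\kappa Y-\omega(sS_0+q_0),\qquad0=1-\omega-\omega(sS_1+q_0),\qquad-Y=-\omega(sS_2+q_0).$$
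They hold by the choice of $Y$, $q_0$ and $s$. Cases 1, 3, 4 and 5 prove (iii).

*Case 6: $t=1$, $\psi=0$ and $\alpha>2$.* Since $\gamma<1/2$, we can choose $1-\gamma<\theta<2-3\gamma$. Then $\delta>0$ and $\theta>\gamma$. In (3.13) we have $Y=2\delta/(\theta-\gamma)<1$, so $0<\eta<1$. Thus $A=\begin{pmatrix}1&\eta\\\eta&1\end{pmatrix}$ is a symmetric $H_+$-matrix. For $\omega q=(1-\omega)e$, substitution in (3.8) gives the cycle
$$(0,1)^T\mapsto(-Y,0)^T\mapsto(1,-Y)^T\mapsto(0,1)^T .$$
This proves the last claim of (ii). ∎

The AMAOR result [1, Theorem 3.12] assumes (a) or (b) together with $0<\beta\le\alpha<2/(1+\rho_A)$. It compares with our results as follows.

- That result is correct and is contained in Theorem 3.5. Under its hypotheses, $K_1=\min\{1,2\gamma-1\}D_A-|B_A|$ is a nonsingular $M$-matrix and $K_2=\langle A\rangle\ge K_1$.
- For AMSOR with $\Omega=\theta D_A$ and $\Psi=\psi D_A$, it requires $\theta\ge1+\psi$ or $\psi+\rho_A+(1-\gamma)_+<\theta\le1$. Theorem 3.11(i) allows every $\alpha>0$ and every positive $\theta>\psi+\rho_A+1-\gamma$. No weaker condition depending on $A$ only through $\rho_A$ is possible.
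- For symmetric $H_+$-matrices and $\alpha\le2/(1+\psi)$, Theorem 3.11(ii) lowers this threshold by the whole of $\rho_A$.

## 4. Numerical examples

The values below come from closed formulas and can be checked by hand. No machine experiments are reported.

**Example 4.12.** Let $\phi\equiv-6e$, $\Psi=0$, $\Omega=2I$ and
$$A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad M_1=\begin{pmatrix}2&-1\\0&2\end{pmatrix},\qquad M_2=\begin{pmatrix}2&1\\2&2\end{pmatrix}.$$

**Example 4.13.** [1, 3] Let $A=I\otimes T+T\otimes I$, where $T=\mathrm{tridiag}(-1.5,\,2,\,-0.5)\in\mathbb R^{m\times m}$ and $m\ge20$. Let $\phi_i(z_i)=4\psi\arctan z_i+q_i$.

### 4.1. Experiment 1

In Example 4.12, the matrices
$$K_1=\begin{pmatrix}2&-3\\-1&2\end{pmatrix},\qquad K_2=\begin{pmatrix}2&-1\\-3&2\end{pmatrix}$$
are nonsingular $M$-matrices. Also $\langle M_1\rangle\ge\langle M_2\rangle$ and $\Omega=D_{M_2}+\Psi$, so all hypotheses of Assertion 3.8(a) hold. Each step is uniquely solvable, since $\|(\Omega+M_1)^{-1}N_2\|_\infty=1/4$.

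For $x=e$ and $x'=3e$, both sides of (3.1) equal $(9,12)^T$. For $x=3e$ and $x'=e$, both equal $(3,4)^T$. The iterates therefore alternate between $e$ and $3e$, although the solution is $z^*=2e$.

Case 5 gives a cycle for the AMGS method with $\Omega=3D_A$. Here $\omega=\kappa=1/2$, $Y=3$ and $\eta=5$. For $m=7$ we have $\varphi=8\pi/11$, $S_2-S_0\approx5.343$ and $s\approx0.936$. On the resulting SPD problem of order $22$, every component of $x^{(k)}$ runs periodically through $1,0,-3$.

### 4.2. Experiment 2

In Example 4.13, $D_A=4I$ and $\rho_A=\frac{\sqrt3}2\cos\frac\pi{m+1}>0.85$. A positive diagonal similarity makes $A$ symmetric, so Theorem 3.10 applies by Remark 3.7. Table 1 lists the resulting ranges.

**Table 1.** Values of $\theta$ for which convergence of AMGS with $\Omega=\theta D_A$ is guaranteed.

| $\psi$ | [1, Theorem 3.12] | Corollary 3.9 | Theorem 3.10 |
|---|---|---|---|
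| $0$ | $\theta>\rho_A$ | $\theta>\rho_A$ | $\theta>0$ |
| $1/4$ | $\theta\ge5/4$ | $\theta>1/4+\rho_A$ | $\theta>1/4$ |
| $1$ | $\theta\ge2$ | $\theta>1+\rho_A$ | $\theta>1$ |

The choice $\psi=1/4$, $\theta=0.9$ is tested in [1, Section 4.2]. It satisfies neither (a) nor (b), but it is covered by Theorem 3.10.

## 5. Conclusions

Theorem 3.5 corrects and extends the main convergence theorem of [1], and Theorems 3.6 and 3.10 give further conditions for symmetric matrices. For $\Omega=\theta D_A$, Theorem 3.11 determines the exact worst-case range of AMSOR on $H_+$-matrices, of AMSOR on symmetric $H_+$-matrices when $\alpha\le2/(1+\psi)$, and of AMAOR on SPD matrices.

These ranges are exact for classes of problems, and an individual problem may converge outside them. We have not determined the exact range on $H_+$-matrices when $\beta\ne\alpha$, or on symmetric $H_+$-matrices when $\alpha>2/(1+\psi)$.
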